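# THE APPROXIMATION ERROR FOR NONSMOOTH RADIAL KERNELS

Claude

*Autonomous unpublished manuscript*

Let $X\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain. Let $I(a,R)$ be the $L^2(X)$ distance from $a$ to the image of the ball of radius $R$ under the integral operator with kernel $k(x-t)$. Smale and Zhou associated slow decay of this error with smooth kernels, and found that for the Gaussian it does little harm to learning. We determine the error for radial kernels cut off at a sphere, such as the uniform, Epanechnikov and truncated Gaussian kernels.

Under an explicit geometric condition, the error on the unit ball of $H^\sigma$ has exact order $(\ln R)^{-\sigma}$. For kernels of small support, the condition holds on cubes and on all smooth convex domains not of constant width. The error of best approximation by $m$ translates, with free centres in the domain and unrestricted coefficients, has exact order $(\ln m)^{-\sigma}$. Thus these kernels approximate every function, but learning with them takes exponentially many samples. For characteristic functions we give a parity rule that separates polynomial from logarithmic rates. The upper bounds come from a general theorem that turns a uniqueness argument of Holmgren type into a logarithmic rate with the sharp exponent.

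*Keywords*: Learning theory; approximation error; radial basis functions; logarithmic rate of convergence; wave packets; plurisubharmonic functions.

## 1. Introduction

Smale and Zhou [15] drew the following approximation problem from learning theory. Let $X\subset\mathbb R^n$ be bounded and open, and write $\|\cdot\|$ for the norm of $L^2(X)$. For a real even function $k$, put
$$L_Kb(x)=\int_Xk(x-t)b(t)\,dt .$$
How fast does
$$I(a,R):=\inf_{\|b\|\le R}\|a-L_Kb\| \tag{1.1}$$
decay as $R\to\infty$? We study this error together with its discrete counterpart
$$E_m(a):=\inf\Big\{\Big\|a-\sum_{l=1}^mc_lk(\cdot-t_l)\Big\|:\ c_l\in\mathbb R,\ t_l\in\overline X\Big\}. \tag{1.2}$$

The picture suggested by [15] has two parts. First, the rate reflects the regularity of the kernel. A $C^\infty$ kernel allows polynomial decay only for $C^\infty$ targets, while the characteristic function of $[-\frac12,\frac12]^n$ gives polynomial decay for Sobolev targets on the unit cube [15, Example 5.1]. Second, a logarithmic rate is offset by a small sample error, so polynomially many samples still suffice.

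Both parts fail when the box is replaced by a ball. Write $\|a\|_\sigma$ for the norm of $H^\sigma(\mathbb R^n)$, and $\asymp$ for two-sided bounds with positive constants as $R$ or $m$ tends to infinity.

**Proposition 1.1.** *Let $X=(0,1)^n$, $n\ge2$, and $0<r\le1/(5\sqrt n)$. Let $k$ be the characteristic function of $\{|x|<r\}$, or $k(x)=(r^2-|x|^2)_+$. Then for every $\sigma>0$,*
$$\sup_{\|a\|_\sigma\le1}I(a,R)\asymp(\ln R)^{-\sigma},\qquad \sup_{\|a\|_\sigma\le1}E_m(a)\asymp(\ln m)^{-\sigma}. \tag{1.3}$$

For the Gaussian, by comparison, coalescing centres give $E_m(a)=O(m^{-\sigma/n})$; cf. [12].

Our general result concerns the kernels
$$k(x)=\phi(|x|^2)(r^2-|x|^2)^\gamma\quad(|x|<r),\qquad k(x)=0\quad(|x|\ge r), \tag{1.4}$$
where $\gamma\ge0$, $\phi$ is real analytic on $[0,r^2]$, and $\phi(r^2)\ne0$. Put $D(y)=\max_{x\in\overline X}|x-y|$. We assume that $X$ is convex and that
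$$\max_{\partial X}D-\min_{\partial X}D>2r,\qquad |x-y|<D(y)-r\ \text{ whenever }[x,y]\subset\partial X. \tag{G}$$
Segments may be degenerate.

If $X$ is strictly convex or has $C^1$ boundary, no segment from $y\in\partial X$ to a farthest point lies in $\partial X$. By compactness, the second condition then holds for small $r$. The first holds for small $r$ unless $D$ is constant on $\partial X$. In that case $\overline X$ cannot be enlarged without increasing its diameter, which means that it has constant width [3]. Example 4.1 shows that some such exception is necessary.

**Theorem 1.1.** *Let $n\ge2$, let $k$ be given by (1.4), and let $X$ be a bounded convex domain satisfying (G). Then $L_K$ has dense range, and (1.3) holds for every $\sigma>0$.*

For the unit cube, $D$ takes the values $\sqrt n$ and $\frac12\sqrt{n+3}$ on the boundary. Also $D(y)^2\ge|x-y|^2+1$ when $x$ and $y$ share a facet, so that $D(y)-|x-y|\ge1/(2\sqrt n)$. Hence Proposition 1.1 is a special case.

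A question emphasized in [15] is whether characteristic functions can be approximated at a polynomial rate. For $x\in\overline X$ and a unit vector $\omega$, let $d(x,\omega)$ be the length of $\{t>0:x+t\omega\in X\}$. Call a length **odd** if it lies in $((2j+1)r,(2j+2)r)$ for some integer $j\ge0$. Call it **even** if it lies in some $(2jr,(2j+1)r)$.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1, let $S$ be a domain with $C^\infty$ boundary and outer unit normal $\omega(x)$, with $\overline S\subset X$.*

*(a) Suppose that $\partial S$ is real analytic, and that for every $x\in\partial S$ at least one of the lengths $d(x,\pm\omega(x))$ is odd. Then $I(\chi_S,R)=O(R^{-\theta})$ and $E_m(\chi_S)=O(m^{-\theta})$ for some $\theta>0$.*

*(b) Suppose that both lengths are even at some $x\in\partial S$, and that $x+2lr\omega(x)\notin\partial S$ for all integers $l\ne0$. Then $I(\chi_S,R)\asymp(\ln R)^{-1/2}$ and $E_m(\chi_S)\asymp(\ln m)^{-1/2}$.*

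So the slow rate also affects targets supported far from $\partial X$. Informally, $L_K$ sends a wave at $x$ with direction $\omega$ to the two points $x\pm r\omega$. Along a chord it acts like the adjacency matrix of a path, which is singular when the number of vertices is odd.

The lower bound for $I$ holds much more generally. For a radial kernel, no amount of roughness away from the origin removes it.

**Theorem 1.3.** *Let $n\ge2$, and let $X$ be any nonempty bounded open set. Let $k$ be radial, locally integrable, and real analytic near $0$. Then for every $\sigma>0$, $\sup_{\|a\|_\sigma\le1}I(a,R)\ge c(\ln R)^{-\sigma}$ for large $R$.*

Let us relate these results to earlier work. Confining centres to the domain is known to lower the polynomial order of surface spline approximation [8]. Periodic convolution with a box is polynomially ill-posed for badly approximable widths [9]. Support theorems for spheres of fixed radius go back to John [7]. They start from a ball on which the function vanishes, and no such ball is available when all centres lie in $X$.

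The use of the microlocal Holmgren theorem [5, Theorem 8.5.6] to prove support theorems is due to Boman and Quinto [1, 13]. Logarithmic stability estimates were obtained in [2] for the local Radon transform, and in [11], with the sharp exponent, for differential operators. That microlocal smoothing forces instability is also a known principle [10]. To our knowledge, the density statement and the exact rates above are new, as are the two main tools, Theorems 3.1 and 5.1. Unlike the constants in [15], ours are not explicit.

Section 2 gives the consequences for learning. Section 3 proves a criterion for the logarithmic rate that applies to any operator, and Sec. 4 verifies it for the kernels (1.4). Section 5 contains the lower bounds. Section 6 treats characteristic functions.

## 2. Consequences for Learning Theory

Let the inputs $x_1,\dots,x_m$ be drawn from the normalized Lebesgue measure $\rho_X$ on $X$, and let $f_\rho$ be the regression function. Consider any algorithm whose output has the form $f_{\mathbf z}=\sum_lc_lk(\cdot-x_l)$. However the coefficients are chosen,
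$$\int_X(f_{\mathbf z}-f_\rho)^2\,d\rho_X\ge E_m(f_\rho)^2/|X| .$$

**Corollary 2.1.** *Assume the hypotheses of Theorem 1.1, and let $\varepsilon$ be small. If such an algorithm reaches error $\varepsilon$ with positive probability whenever $\|f_\rho\|_\sigma\le1$, then $m\ge\exp(c\,\varepsilon^{-1/(2\sigma)})$. For a single target $\chi_S$ as in Theorem 1.2(b), it needs $m\ge\exp(c/\varepsilon)$. Both bounds hold even without noise.*

The following standard sampling argument links the two errors.

**Lemma 2.1.** *If $k\in L^2(\mathbb R^n)$, then $E_m(a)\le I(a,R)+CR/\sqrt m$.*

**Proof.** The random function $\frac{|X|}m\sum_lb(x_l)k(\cdot-x_l)$ has mean $L_Kb$. Its variance in $L^2(X)$ is at most $|X|\,\|b\|^2\|k\|^2_{L^2(\mathbb R^n)}/m$. □

Taking $m$ of order $R^4$, we see that it suffices in Theorems 1.1 and 1.2 to bound $I$ from above and $E_m$ from below.

The kernels (1.4) need not be positive definite, but the result has a counterpart for Mercer kernels. The function
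$$\widetilde K(x,y)=\int_Xk(x-t)k(y-t)\,dt$$
is continuous, and it is strictly positive definite by Theorem 5.1. The ball of radius $R$ in its reproducing kernel Hilbert space is $\{L_Kb:\|b\|\le R\}$, so its approximation error is (1.1). For the uniform kernel, $\widetilde K(x,y)$ is the volume of the part of $X$ within distance $r$ of both $x$ and $y$. This Mercer kernel has a cusp on the diagonal, as the Laplace kernel does, and yet its rate is logarithmic.

## 3. Approximation Error and Wave Packets

In this section $X$ is any bounded open set, and $L$ is any bounded operator from a real Hilbert space into real $L^2(X)$. We extend $L$ complex linearly and define $I$ with $L$ in place of $L_K$. We write $\hat u(\eta)=\int u(y)e^{-i\eta\cdot y}dy$, extending functions on $X$ by zero.

Let $\mathcal Q$ be the complex span of $1,y_1,\dots,y_n,|y|^2$, and put $p_x(y)=|y-x|^2$. A **packet** with centre $x\in\mathbb R^n$ and frequency $\xi\in\mathbb R^n$ is a polynomial
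$$P(y)=-\alpha|y-x|^2+i\xi\cdot(y-x),\qquad\operatorname{Re}\alpha>0. \tag{3.1}$$
Every element of $\mathcal Q$ near a packet is a nearby packet plus a small constant.

Let $Z\subset\overline X$ be compact. A packet $P_0$ is **attainable on $Z$** if there are $c,C>0$ and a compact set $Y$ disjoint from $Z$ with the following property. For all packets $P$ near $P_0$ and all large $\mu$, there are $b$ and $w$ such that
$$\|b\|\le e^{C\mu},\qquad\|e^{\mu P}-Lb-w\|\le e^{-c\mu},\qquad|w|\le e^{-c\mu}\text{ off }Y,$$
and
$$w(y)=\int_{|\eta|\le C}\tilde w(\eta)e^{i\mu\eta\cdot y}d\eta,\qquad|\tilde w|\le\mu^C. \tag{3.2}$$

**Theorem 3.1.** *Suppose that for every nonempty compact $Z\subset\overline X$ there is a real $q\in\mathcal Q$ such that, at each point $x$ where $q|_Z$ is maximal, the packet $i(q-q(x))-p_x$ is attainable on $Z$. Then there are $c_0,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$ and real $u\in L^2(X)$,*
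$$\|u\|\le1,\quad\|L^*u\|\le e^{-\lambda}\quad\Longrightarrow\quad|\hat u(\eta)|\le e^{-c_0\lambda}\ \text{ for }|\eta|\le c_0\lambda. \tag{3.3}$$
*Consequently, for $\|a\|_{L^2(\mathbb R^n)}\le1$ and large $R$,*
$$I(a,R)\le R^{-c_0/2}+\Big(\int_{|\eta|>c_0\ln R}|\hat a(\eta)|^2d\eta\Big)^{1/2}. \tag{3.4}$$

The proof assigns to a sequence violating (3.3) a set $Z$ that behaves like the support of an exact solution of $L^*u=0$. We use three standard facts about plurisubharmonic (psh) functions, allowing the constant $-\infty$; see [6, Chaps. 3 and 4]. A star denotes upper semicontinuous regularization.

- For a family of psh functions that is locally uniformly bounded above, $(\sup v)^*$ is psh. For such a sequence, $(\limsup v_j)^*$ is psh too.
- (Hartogs) If such a sequence has $\limsup v_j\le\beta$ on an open set and $\varepsilon>0$, then on each compact subset $v_j\le\beta+\varepsilon$ for large $j$.
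- A psh function that depends only on the real part of its argument is convex.

**Proof.** *Step 1: a growth function.* Suppose that (3.3) fails for all $c_0,\lambda_0$. Take $c_0=j^{-2}$ and $\lambda_0=j^2$, and divide the offending $\lambda$ by $j$. We obtain $\mu_j\ge j$, functions $u_j$ with $\|u_j\|\le1$, and points $\eta_j$ such that
$$\|L^*u_j\|\le e^{-j\mu_j},\qquad|\eta_j|\le\mu_j/j,\qquad|\hat u_j(\eta_j)|\ge e^{-\mu_j/j}. \tag{3.5}$$
For $t>0$ and $P\in\mathcal Q$, set
$$v_{j,t}(P)=\frac1\mu\ln\Big|\int_Xu_je^{\mu P}\Big|\quad(\mu=t\mu_j),\qquad V=\Big(\sup_{t>0}\big(\limsup_jv_{j,t}\big)^*\Big)^*.$$
Then $V$ is psh, $V(sP)=sV(P)$ for $s>0$, and
$$V(P)\le\max_{\overline X}\operatorname{Re}P. \tag{3.6}$$
Adding an imaginary constant to $P$ does not change $V(P)$. Hartogs' lemma and the definition of $V$ give two rules.

(A) If $V<\beta$ on a compact set, then for each $t$ we have $v_{j,t}\le\beta$ on that set for large $j$.

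(B) If $\limsup_jv_{j,t}\le\beta$ for every $t$, on a neighbourhood of $P$ independent of $t$, then $V(P)\le\beta$.

By (3.5), $v_{j,1}\ge-1/j$ at the points $-i\eta_j\cdot y/\mu_j$, which tend to $0$. So (A) and (3.6) give $V(0)=0$.

*Step 2: localization.* We claim that for every $T>0$,
$$V(P)\le\max_{x\in\mathbb R^n}V(P-Tp_x). \tag{3.7}$$
The maximum exists by semicontinuity and (3.6). Let $\beta$ exceed it. For $P'$ near $P$, insert
$$1=(\mu T/\pi)^{n/2}\int e^{-\mu Tp_x(y)}dx \tag{3.8}$$
into $\int u_je^{\mu P'}$. The points $x$ outside a large fixed ball contribute at most $e^{\beta\mu}$, since $X$ is bounded. For $x$ in that ball and $P'$ in a small compact neighbourhood of $P$, semicontinuity gives $V(P'-Tp_x)<\beta$. By (A), these points contribute $O(\mu^{n/2}e^{\beta\mu})$. Now (B) yields $V(P)\le\beta$, which proves (3.7).

*Step 3: the set $Z$.* We first use the classical Plancherel–Pólya argument; cf. [5, Sec. 16.2]. Let $h$ be the restriction of $V$ to real polynomials. Let $q,q'$ be real and let $\beta>h(q)$. The subharmonic function
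$$z\mapsto V(zq+iq')-\beta\operatorname{Re}z$$
grows at most linearly and is nonpositive on the imaginary axis. It is bounded above on the positive axis, because $V(sq+iq')=sV(q+iq'/s)$. Apply the Phragmén–Lindelöf principle in two quadrants, and then in the right half-plane. It shows that the function is nonpositive there. Hence
$$V(q+iq')\le h(q). \tag{3.9}$$
Thus $h(\operatorname{Re}P)=\sup_{q'}V(P+iq')$. This supremum is upper semicontinuous, hence psh, so $h$ is convex. Since $h$ is homogeneous and $h(0)=0$, it is finite, continuous and subadditive.

Put $Z=\{x:h(-p_x)=0\}$. Since $h(-p_x)\le-\operatorname{dist}(x,X)^2$, this is a compact subset of $\overline X$. We claim that $Z\ne\emptyset$ and
$$h(q)=\max_Zq. \tag{3.10}$$
By (3.7) and subadditivity, there are points $x_T$ with
$$h(q)\le h(q-2Tp_{x_T})\le\max_{\overline X}(q-Tp_{x_T})+T\,h(-p_{x_T}).$$
So $h(-p_{x_T})\ge-C/T$. As $T\to\infty$, a subsequence of $x_T$ converges to some $x\in Z$, and the same inequality gives $h(q)\le q(x)$. Conversely, if $x\in Z$, then
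$$0=h(-Tp_x)\le h(q)+\max_{\overline X}(-q-Tp_x),$$
and the right side tends to $h(q)-q(x)$. This proves (3.10).

*Step 4: a packet with $V\ge0$.* Let $q$ be the polynomial that the hypothesis provides for this $Z$. By (3.9), $V(zq)\le h(q)\operatorname{Re}z$ for $\operatorname{Re}z>0$, with equality at $z=1$. The maximum principle gives equality throughout the half-plane. By (3.7), (3.9) and (3.10), for each $s>0$ there is $x_s$ with
$$s\max_Zq=V((s+i)q)\le V\big((s+i)q-p_{x_s}\big)\le\max_Z\,(sq-p_{x_s}).$$
This forces $x_s$ to be a maximum point of $q|_Z$. Let $s\to0$ along a sequence for which $x_s$ converges to a point $x$. Then $x$ is also a maximum point. By semicontinuity, the packet $P_0=i(q-q(x))-p_x$ satisfies $V(P_0)\ge0$.

*Step 5: the contradiction.* The packet $P_0$ is attainable on $Z$. For packets $P$ near $P_0$ and $\mu=t\mu_j$, (3.5) therefore gives
$$\Big|\int u_je^{\mu P}\Big|\le e^{(C-j/t)\mu}+e^{-c\mu}+\Big|\int u_jw\Big| .$$
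Choose $\varepsilon>0$ with $2\varepsilon\le\operatorname{dist}(Y,Z)$. Insert (3.8), with $T=1$ and integration variable $x'$, into the last integral.

If $\operatorname{dist}(x',Y)\le\varepsilon$, then $V(i\eta\cdot y-p_{x'})\le-\varepsilon^2$ by (3.9) and (3.10). By (3.2) and (A), these $x'$ contribute at most $\mu^{C'}e^{-\varepsilon^2\mu/2}$. The remaining $x'$ contribute an exponentially small amount as well, because $w(y)$ is small for $y\notin Y$ and the Gaussian factor is small for $y\in Y$.

None of these exponential rates depends on $t$. So (B) gives $V(P_0)<0$, a contradiction. This proves (3.3).

*Step 6: duality.* Suppose $I(a,R)>0$. Let $Lb$ be the best approximation to $a$, and put $u=(a-Lb)/\|a-Lb\|$ on $X$. Optimality of $b$ gives $I(a,R)=\langle a,u\rangle-R\|L^*u\|$. Hence
$$I(a,R)\le\langle a,u\rangle,\qquad\|u\|=1,\qquad\|L^*u\|\le\|a\|/R. \tag{3.11}$$
Now (3.4) follows from Parseval's identity and (3.3) with $\lambda=\ln R$. □

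## 4. Approximation by Truncated Kernels

We now verify the hypothesis of Theorem 3.1 for the self-adjoint operator $L_K$. A **symbol** is a function that is holomorphic and polynomially bounded in a region $\{|s|>s_0,\ |\arg s|<\pi/4\}$.

**Lemma 4.1.** *For the kernel (1.4) there are $\delta>0$ and symbols $A_\pm$, with $A_\pm(s)\sim c_\pm s^{-\gamma-(n+1)/2}$ and $c_\pm\ne0$, such that for large real $\eta$,*
$$\hat k(\eta)=A_+(|\eta|)e^{ir|\eta|}+A_-(|\eta|)e^{-ir|\eta|}+O(e^{-\delta|\eta|}).$$

**Proof.** Since $k$ is radial, $\hat k(\eta)=\int\kappa(t)e^{-it|\eta|}dt$, where $\kappa(t)=\int_{\mathbb R^{n-1}}k(t,x')\,dx'$. The function $\kappa$ vanishes for $|t|\ge r$. For $|t|<r$,
$$\kappa(t)=(r^2-t^2)^{\gamma+(n-1)/2}\int_{|v|<1}\phi\big(t^2+(r^2-t^2)|v|^2\big)(1-|v|^2)^\gamma dv. \tag{4.1}$$
The integral is holomorphic near $[-r,r]$ and is nonzero at $\pm r$. Replace $[-r,r]$ by the other three sides of the rectangle of small depth $\delta$ below it. The bottom side gives the remainder. The vertical sides give
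$$A_\pm(s)=\mp i\int_0^\delta\kappa(\mp r-i\tau)e^{-s\tau}d\tau .$$
Watson's lemma gives the asymptotics, uniformly in the sector. □

Thus $1/A_+$ and all integer powers of $B:=-A_-/A_+$ are symbols, and $|B|\asymp1$.

For a packet (3.1) with $\xi\ne0$, a symbol $M$, a real $t$ and large $\mu$, define
$$W[M,t](y)=\Big(\frac\mu{4\pi\alpha}\Big)^{n/2}\int_{|\eta-\xi|\le|\xi|/2}M(\mu|\eta|)\,e^{\mu\Phi(\eta)}d\eta,$$
where
$$\Phi(\eta)=i\eta\cdot(y-x)-it|\eta|-\frac{|\eta-\xi|^2}{4\alpha}.$$
This function has the form (3.2).

Call a family of functions **negligible** on a set if each of its derivatives, including that of order zero, is $O(e^{-c\mu})$ there. Write $f\equiv g$ when $f-g$ is negligible on $\mathbb R^n$. All such estimates below are uniform for bounded $t$ and for $P$ in compact sets of packets with nonzero frequency. The Fourier transform of the Gaussian and Lemma 4.1 give
$$W[1,0]\equiv e^{\mu P},\qquad k*W[M,t]\equiv W[A_+M,t-r]-W[A_+BM,t+r]. \tag{4.2}$$

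**Lemma 4.2.** *Let $y_*=x+t\xi/|\xi|$ and $\varepsilon>0$. Then $W[M,t]$ is negligible on $\{|y-y_*|\ge\varepsilon\}$.*

**Proof.** Put $e=(y-y_*)/|y-y_*|$ and let $\delta,\tau>0$ be small. Choose a smooth $\vartheta$ with $0\le\vartheta\le1$, equal to $1$ for $|\eta-\xi|\le\delta$ and to $0$ for $|\eta-\xi|\ge2\delta$. Continue $|\eta|$ and $|\eta-\xi|^2$ holomorphically. By Cauchy's theorem in the variable $\eta\cdot e$, we may replace $\eta$ by $\eta+i\tau\vartheta(\eta)e$. Taylor's formula shows that on the new contour
$$\operatorname{Re}\Phi\le-c_1|\eta-\xi|^2-\tau\vartheta(\eta)\big(|y-y_*|-C\delta-C\tau\big).$$
If $C\delta+C\tau\le\varepsilon/2$, this is at most $-\min(c_1\delta^2,\tau\varepsilon/2)$. All other factors, including those produced by differentiation in $y$, are polynomially bounded in $\mu$. □

**Lemma 4.3.** *Let $P_0$ be a packet with centre $x_0$ whose frequency is a nonzero real multiple of a unit vector $\omega$. Suppose that $x_0+(2l+1)r\omega\in X$ for $0\le l\le j$. Let $Y$ be a closed ball centred at $x_0+(2j+2)r\omega$. Then for all packets $P$ near $P_0$,*
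$$e^{\mu P}\equiv k*b+w,$$
*where $b\in C_c^\infty(X)$, $\|b\|\le\mu^C$, and $w$ has the form (3.2) and is negligible off $Y$.*

**Proof.** By complex conjugation, we may assume that the multiple is positive. Put
$$b_0=\sum_{l=0}^jW[B^l/A_+,(2l+1)r],\qquad w=W[B^{j+1},(2j+2)r].$$
By (4.2), the sum for $k*b_0$ telescopes, and $k*b_0\equiv e^{\mu P}-w$. Let $\chi\in C_c^\infty(X)$ equal $1$ near the points $x_0+(2l+1)r\omega$, and put $b=\chi b_0$. Lemma 4.2 gives $b\equiv b_0$ and the assertion about $w$. □

In particular, $P_0$ is attainable on $Z$ if $x_0+(2j+2)r\omega\notin Z$. If $d(x_0,\omega)$ is odd, convexity lets us choose $j$ so that this point lies outside $\overline X$. In that case
$$e^{\mu P}-k*b\ \text{ is negligible on a neighbourhood of }\overline X. \tag{4.3}$$

**Proof of the upper bounds in Theorem 1.1.** Let $Z\subset\overline X$ be compact and nonempty. There are two cases.

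Suppose first that some $y_0\in X$ has distance $\ell>r$ from $Z$. Take $q=-p_{y_0}$. Let $x$ be a maximum point of $q|_Z$, and put $\omega=(y_0-x)/\ell$. Then $x+r\omega\in X$ by convexity. The point $x+2r\omega$ is at distance $|\ell-2r|<\ell$ from $y_0$, so it is not in $Z$. The packet $i(q-q(x))-p_x$ has frequency $\nabla q(x)=2\ell\omega$. It is attainable by Lemma 4.3 with $j=0$.

Otherwise every point of $\overline X$ is within $r$ of $Z$. The continuous function $D_Z(y)=\max_{x\in Z}|x-y|$ then satisfies $D-r\le D_Z\le D$. Since $\partial X$ is connected, (G) shows that $D_Z(\partial X)$ is an interval of length greater than $r$. So $D_Z(y_0)$ is odd for some $y_0\in\partial X$.

Take $q=p_{y_0}$, and let $x$ be a maximum point of $q|_Z$. Since $|x-y_0|\ge D(y_0)-r$, the segment $[x,y_0]$ is not contained in $\partial X$. By convexity, its interior lies in $X$, and the ray from $x$ through $y_0$ leaves $\overline X$ at $y_0$. If $\omega$ is the direction of this ray, then $d(x,\omega)=D_Z(y_0)$ is odd. Since $\nabla q(x)$ is a nonzero multiple of $\omega$, the packet is attainable by (4.3).

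Theorem 3.1 therefore applies. By (3.4), the range of $L_K$ is dense, and $I(a,R)\le C(\ln R)^{-\sigma}$ for $\|a\|_\sigma\le1$. Lemma 2.1 gives the bound for $E_m$. □

**Example 4.1.** *Let $n=3$, and let $k$ be the characteristic function of $\{|x|<r\}$. If $X$ is a ball whose radius is not an integer multiple of $r$, then the range of $L_K$ is not dense.*

**Proof.** Let $X$ be centred at $0$, with radius in $(jr,(j+1)r)$. For odd $U\in C_c^\infty(\mathbb R)$ and $u(x)=U(|x|)/|x|$, the Fourier transform gives
$$k*u(x)=(\kappa*U)(|x|)/|x|,\qquad\kappa(t)=\pi(r^2-t^2)_+ .$$
We have $\kappa'''=A-\check A$, where $A=2\pi(\delta_r+r\delta_r')$ and $\check A$ is its reflection. Let $\varphi$ be an even bump function with small support, and put
$$U=\varphi'''*\sum_{l=0}^jA^{*l}*\check A^{*(j-l)}.$$
Then $U$ is odd and is supported near $[-jr,jr]$. The function $\kappa*U=\varphi*(A^{*(j+1)}-\check A^{*(j+1)})$ is nonzero and is supported near $\pm(j+1)r$. So $u\ne0$ and $L_Ku=0$. □

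## 5. Lower Bounds

We start with a wave that the operator almost annihilates.

**Proof of Theorem 1.3.** We may set $k=0$ for $|x|>\operatorname{diam}X+1$. Define $\kappa$ as in Lemma 4.1; it is integrable and has compact support. Choose $r_0>0$ so that $k$ is an analytic function of $|x|^2$ for $|x|\le2r_0$.

The part of $k$ in this ball contributes to $\kappa$ a term of the form (4.1), with $r=2r_0$ and $\gamma=0$. For $|t|<2r_0$, the rest contributes a constant multiple of
$$\int_{2r_0}^\infty k(se_1)(s^2-t^2)^{(n-3)/2}s\,ds .$$
Hence $\kappa$ is analytic on $(-2r_0,2r_0)$. Deforming the interval $[-r_0,r_0]$ as in Lemma 4.1, we obtain symbols $M_\pm$ with
$$k*e^{\mu P}\equiv W[M_+,-r_0]+W[M_-,r_0]+\int_{|t|>r_0}\kappa(t)W[1,t]\,dt .$$

Take $x_0\in X$ with $|x_0|^2>\max_{\overline X}|y|^2-r_0^2$, and a unit vector $\omega\perp x_0$. Then $x_0+t\omega\notin\overline X$ for $|t|\ge r_0$. Let $P=-p_{x_0}+i\omega\cdot(y-x_0)$, and let $\chi\in C_c^\infty(X)$ be real and equal to $1$ near $x_0$. Put $u=\chi\operatorname{Re}e^{\mu P}$. By Lemma 4.2, $k*u$ is negligible near $\overline X$. Moreover
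$$\|u\|\asymp\mu^{-n/4},\qquad\|u\|_\sigma\le C\mu^\sigma\|u\|. \tag{5.1}$$
For $a=u/\|u\|_\sigma$ and $\|b\|\le R$, it follows that
$$\|a-L_Kb\|\ge\frac{\langle a,u\rangle-\langle b,L_Ku\rangle}{\|u\|}\ge c\mu^{-\sigma}-CR\mu^{n/4}e^{-c\mu}.$$
Take $\mu$ to be a large multiple of $\ln R$. □

From now on we assume the hypotheses of Theorem 1.1. The coefficients in (1.2) are unbounded and the centres may coalesce, so this argument does not yet apply to $E_m$. We need the following inequality, which requires no separation of the centres.

**Theorem 5.1.** *There are $C,N$ such that every measure $\nu$ supported on at most $m$ points of $\overline X$ satisfies*
$$\|\nu\|_*:=\sup_\eta\,(1+|\eta|)^{-N}|\hat\nu(\eta)|\le Cm^{3N+3}\|k*\nu\|.$$

We use two lemmas. The first is a crude form of a power sum inequality of Halász [4], and we follow his method.

**Lemma 5.1.** *If $F(\eta)=\sum_{j=1}^mc_je^{i\eta\cdot t_j}$ with $t_j\in\mathbb R^n$, then for all $\eta,\zeta\in\mathbb R^n$,*
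$$|F(\eta)|\le e^2\sum_{l=1}^{m^3}|F(\eta+l\zeta)| .$$

**Proof.** Put $\theta=1-1/m$ and $Q_0(z)=(1-z)\sum_{0\le l<m^2}(\theta z)^l$. On the unit circle, $|1-z|\le\frac2{1+\theta}|1-\theta z|$, so
$$|Q_0|\le\frac2{1+\theta}\big(1+\theta^{m^2}\big)\le(1+1/m)^2 .$$
Let $z_j=e^{i\zeta\cdot t_j}$ and $Q(z)=\prod_jQ_0(z/z_j)=\sum_{l=0}^{m^3}a_lz^l$. Then $a_0=1$, $|a_l|\le e^2$, and $Q(z_j)=0$ for all $j$. Hence $\sum_la_lF(\eta+l\zeta)=0$. □

We write $O(\mu^{-\infty})$ for an error that is $O(\mu^{-l})$ for every $l$.

**Lemma 5.2.** *Let $U,U',\Omega$ be bounded open sets with $\overline U\subset U'$. Let $g=g_\mu\in C_c^\infty(U)$ be polynomially bounded in $\mu$. Suppose that $\hat g(\eta)=O((\mu+|\eta|)^{-\infty})$ off $\mu\Omega$. Then, in $L^2(\mathbb R^n)$ and in every $C^l$ norm,*
$$g(y)=(2\pi)^{-n}\Big(\frac\mu\pi\Big)^{n/2}\int_{U'}\int_{\mu\Omega}\hat g(\eta)e^{i\eta\cdot y-\mu|y-x|^2}d\eta\,dx+O(\mu^{-\infty}).$$

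**Proof.** The main term is $G\cdot(g-g_1)$. Here $G=(\mu/\pi)^{n/2}\int_{U'}e^{-\mu p_x}dx$, and $g_1$ is the part of $g$ with frequencies off $\mu\Omega$. The function $1-G$ is negligible on $U$, and $g_1=O(\mu^{-\infty})$. All derivatives of $g$ and $G$ are polynomially bounded. □

Thus, up to a small error, $g$ is a superposition of functions $e^{\mu P}$ with centres in $U'$ and frequencies in $\Omega$. The total weight is polynomially bounded.

**Proof of Theorem 5.1.** We first show that for each $x\in\overline X$ there is a direction $\omega$ with $d(x,\omega)$ odd.

Let $x\in X$. The distances $|y-x|$, $y\in\partial X$, fill an interval. If none of them is odd, they all lie in some $[\ell,\ell+r]$. Then $2\ell\le D\le2\ell+2r$ on $\partial X$, contrary to (G).

Let $x\in\partial X$. Now the distances fill $[0,D(x)]$. The longest segment of $\partial X$ starting at $x$ has length $\ell<D(x)-r$. The interval $(\ell,D(x)]$ contains an odd length, and the corresponding chord passes through $X$.

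Fix $x$ and such a direction $\omega$, and let $\psi$ be smooth and supported close enough to $x$. For large $\zeta$ in a narrow cone about $\omega$, apply Lemma 5.2 and (4.3) with $\mu=|\zeta|$. Near $\overline X$ we obtain, with all derivatives,
$$\psi(y)e^{i\zeta\cdot y}=k*b_\zeta(y)+O(|\zeta|^{-\infty}),$$
where $b_\zeta$ is supported in $X$ and $\|b_\zeta\|\le|\zeta|^N$. Choose finitely many such $\psi$ whose sum is $1$ on $\overline X$, and one integer $N$ that serves for all of them.

For a fixed neighbourhood $X'$ of $\overline X$, a cutoff and Fourier inversion give
$$\Big|\int\varphi\,d\nu\Big|\le C\|\nu\|_*\|\varphi\|_{C^{N+n+1}(X')}. \tag{5.2}$$
Also $\int k*b_\zeta\,d\nu=\int_Xb_\zeta\,(k*\nu)$. So $F_\psi(\zeta)=\int\psi e^{i\zeta\cdot y}d\nu$ satisfies
$$|F_\psi(\zeta)|\le|\zeta|^N\|k*\nu\|+|\zeta|^{-2}\|\nu\|_*$$
for all large $\zeta$ in the cone, with a threshold independent of $\nu$ and $m$.

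Given $\eta$, apply Lemma 5.1 with $\zeta=\Lambda(1+|\eta|)\omega$, where $\Lambda$ is a large constant. All the points $\eta+l\zeta$, $l\ge1$, lie in the cone, and their norms are between $l|\zeta|/2$ and $2l|\zeta|$. Hence
$$|F_\psi(\eta)|\le e^2m^3\big(2\Lambda m^3(1+|\eta|)\big)^N\|k*\nu\|+C\Lambda^{-2}\|\nu\|_* .$$
Sum over $\psi$, divide by $(1+|\eta|)^N$, and take the supremum. Since $\|\nu\|_*$ is finite, the last term can be absorbed when $\Lambda$ is large. □

**Proof of the lower bounds in Theorem 1.1.** In (1.2) it suffices to consider $f=k*\nu$ with $\|f\|\le2\|a\|$. Let $u=u_\mu\in C_c^\infty(X)$ be any family for which $k*u$ is negligible near $\overline X$. Since $\int_Xfu=\int k*u\,d\nu$, Theorem 5.1 and (5.2) give
$$E_m(a)\,\|u\|\ge\Big|\int_Xau\Big|-Cm^{3N+3}\|a\|e^{-c\mu}. \tag{5.3}$$
Take $u$ as in (5.1), $a=u/\|u\|_\sigma$, and $\mu$ a large multiple of $\ln m$. Then $E_m(a)\ge c(\ln m)^{-\sigma}$. The lower bound for $I$ is Theorem 1.3. This completes the proof of Theorem 1.1. □

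## 6. Rates for Characteristic Functions

Let $a=\chi_S$. The estimate $\int|a(y+v)-a(y)|^2dy\le C|v|$ implies
$$\int_{|\eta|>T}|\hat a(\eta)|^2d\eta\le C/T. \tag{6.1}$$
With (3.4) and Lemma 2.1, this gives the upper bounds in Theorem 1.2(b).

**Proof of Theorem 1.2(b).** Let $x_0$ be the given point and $\omega$ the normal there. Near $x_0$, write $S=\{\varphi<0\}$, with $\varphi$ smooth and $\nabla\varphi(x_0)=\omega$. Let $\psi\ge0$ be a bump function at $x_0$, and $\beta_0\ge0$ a bump function at $1\in\mathbb R$, both with small support. Put
$$\beta(\tau)=\int\beta_0(s)e^{is\tau}ds,\qquad g=\mu^{1/2}\psi\,\beta(\mu\varphi).$$
Since $\int_{-\infty}^0\beta=\int\beta_0(s)(is)^{-1}ds\ne0$, the coarea formula gives
$$\|g\|\le C,\qquad\Big|\int_Sg\Big|\ge c\mu^{-1/2}.$$
Integration by parts shows that $g$ satisfies the hypothesis of Lemma 5.2, with $U'$ and $\Omega$ small neighbourhoods of $x_0$ and $\omega$.

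In the superposition given by that lemma, replace each $e^{\mu P}$ by $W[B^l,2lr]$, and call the result $g_l$. By Parseval's identity, $g_0=g+O(\mu^{-\infty})$ in $L^2(\mathbb R^n)$. Also
$$\hat g_l(\eta)=B(|\eta|)^le^{-2ilr|\eta|}\hat g_0(\eta),$$
so $\|g_l\|\le C$ for each fixed $l$.

By hypothesis, there are $j,j'\ge0$ such that $x_0+2lr\omega\in X$ for $-j'\le l\le j$, while $x_0+(2j+1)r\omega$ and $x_0-(2j'+1)r\omega$ lie outside $\overline X$. Let $\chi\in C_c^\infty(X)$ equal $1$ near the former points, and put
$$u=\chi\sum_{l=-j'}^jg_l .$$
By Lemma 4.2, the cutoff changes the sum negligibly. By (4.2), $k*u$ telescopes to terms concentrated near the two exterior points. So $k*u$ is negligible near $\overline X$.

For $l\ne0$, the function $g_l$ is negligible outside a small ball about $x_0+2lr\omega$, near which $a$ is constant. Its frequencies satisfy $|\eta|\ge c\mu$. Hence $\int a\chi g_l=O(\mu^{-\infty})$.

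Therefore $\|u\|\le C$ and $|\int au|\ge c\mu^{-1/2}$. Apply (5.3) with $\mu$ a large multiple of $\ln m$. This gives $E_m(a)\ge c(\ln m)^{-1/2}$, and Lemma 2.1 gives the lower bound for $I$. □

**Proof of Theorem 1.2(a).** We may assume $I(a,R)>0$. Take $u$ as in (3.11), and put $\lambda=\ln(R/\|a\|)$. Let
$$g_{x,\xi}(y)=e^{-\mu|y-x|^2+i\mu\xi\cdot(y-x)},\qquad1\le|\xi|\le3 .$$
The analytic wave front set of $a$ is contained in the conormal bundle of $\partial S$ [5, Sec. 8.5]. Off that set, $\langle a,g_{x,\xi}\rangle$ is locally uniformly $O(e^{-c\mu})$ [14]. It also has Gaussian decay in $x$ away from $S$.

The conormals with $1\le|\xi|\le3$ form a compact set. On a neighbourhood of it, (4.3) gives $|\langle g_{x,\xi},u\rangle|\le\mu^Ce^{-\lambda}+Ce^{-c\mu}$. Combining these estimates, for large $\mu$,
$$\int_{1\le|\xi|\le3}\int|\langle a,g_{x,\xi}\rangle\langle g_{x,\xi},u\rangle|\,dx\,d\xi\le\mu^Ce^{-\lambda}+e^{-c\mu}. \tag{6.2}$$

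Let $\Gamma_\mu$ be the centred Gaussian probability density with covariance $\mu\,\mathrm{Id}$. Parseval's identity gives
$$\int\hat a(\eta)\overline{\hat u(\eta)}\,\Gamma_\mu(\eta-\mu\xi)\,d\eta=c_n\mu^{n/2}\int\langle a,g_{x,\xi}\rangle\langle g_{x,\xi},u\rangle\,dx .$$
Put $T_\mu=\Gamma_\mu*\chi_{\{|\eta|\le\mu\}}$. Then
$$T_{2\mu}-T_\mu=\Gamma_\mu*\big(\Gamma_\mu*\chi_{\{|\eta|\le2\mu\}}-\chi_{\{|\eta|\le\mu\}}\big).$$
The function in parentheses is bounded by $1$, and it is $O(e^{-c\mu})$ off the shell $\mu\le|\eta|\le3\mu$. So (6.2) yields
$$\Big|\int\hat a\,\overline{\hat u}\,(T_{2\mu}-T_\mu)\Big|\le\mu^{C_1}e^{-\lambda}+e^{-c\mu}. \tag{6.3}$$

Let $\mu_0=c_0\lambda/2$, and choose $\mu_1=2^J\mu_0$ of order $e^{\lambda/(2C_1)}$. In $\int\hat a\,\overline{\hat u}$, insert
$$1=T_{\mu_0}+\sum_{l=0}^{J-1}\big(T_{2^{l+1}\mu_0}-T_{2^l\mu_0}\big)+(1-T_{\mu_1}).$$
The first term contributes $O(e^{-c\lambda})$ by (3.3), since $T_{\mu_0}$ is exponentially small for $|\eta|>2\mu_0$. The sum contributes $O(e^{-\lambda/2}+e^{-c\mu_0})$ by (6.3). The last term contributes $O(\mu_1^{-1/2})$ by (6.1).

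Thus $I(a,R)\le\langle a,u\rangle=O(e^{-\theta\lambda})$ for some $\theta>0$. Lemma 2.1 gives the bound for $E_m$, with a smaller $\theta$. □

The last example shows that the two rates can alternate.

**Example 6.1.** *Let $X$ be an ellipsoid that is not a ball, and let $r$ be small. Put $S_\tau=\{x\in X:\operatorname{dist}(x,\partial X)>\tau\}$, where $\tau$ is less than the smallest radius of curvature of $\partial X$. Then $I(\chi_{S_\tau},R)$ decays polynomially when the length $\tau$ is odd. It has order $(\ln R)^{-1/2}$ when $\tau$ is even.*

**Proof.** The boundary of $S_\tau$ is analytic and strictly convex, and $d(x,\omega(x))=\tau$ on it. Theorem 1.2(a) settles the odd case.

For the even case, compare the longest and shortest axes. For small $r$, the continuous function $d(x,-\omega(x))$ varies by more than $2r$, so it is even on a nonempty open subset of $\partial S_\tau$. The normal line at $x$ meets $\partial S_\tau$ in one other point, at a distance that is a nonconstant analytic function of $x$. At some point of that open subset, this distance is not a multiple of $2r$. Theorem 1.2(b) applies there. □
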